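# Persuading a Wishful Thinker: Arbitrary Priors and Explicit Two-State Cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender designs information for a wishful receiver and is unsure which outcome he hopes for. With two states, Augias and Barreto find that lower-censorship is optimal at high wishfulness. We keep their payoffs and allow any prior on the unit interval and any positive, continuously differentiable type density. At high wishfulness, each state away from the top is identified by its message, up to a small chance of a state near the top. With finitely many states the optimum is then unique. With three or more states, censorship loses an amount that does not vanish as wishfulness grows. At every positive degree of wishfulness, optimal messages pool at most three states. For two states and a twice continuously differentiable density, we give an explicit cutoff for lower-censorship that is uniform in the sender's uncertainty, and we find the exact uniform cutoff for a class of log-concave densities.

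## 1 Introduction

People who want something to be true need little evidence to believe it. A sender who addresses such a person must therefore consider which outcomes her messages leave possible. Augias and Barreto (2020), henceforth AB, study this problem for a privately informed receiver who forms beliefs as in Caplin and Leahy (2019). With probability $p$ the receiver has something to hope for under either action. Otherwise only the sender's preferred action gives him hope. For a log-concave type density and $p>0$, their Theorem 1 says that upper-censorship is optimal when wishfulness $\rho$ is small, and lower-censorship when it is large. That result is confined to two states, does not locate its cutoffs, and leaves open the range between them.

This paper addresses all three points. Our main result, Theorem 1, covers any prior on $[0,1]$, any $p>0$ and any positive $C^1$ density. For large $\rho$, the sender names each state that is not close to the top, but mixes into the message a small chance of the best states. If the best state is isolated, as in every finite model, the optimal policy is unique and we compute this chance to first order. With two states the policy is lower-censorship. With more states it outperforms every censorship policy by a margin bounded away from zero.

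Theorem 2 applies to every $\rho>0$. If $p>0$, no optimal message pools more than three states. If $p=1$ and the density is log-concave, the pools are nested pairs, and the optimum is unique when the prior is also atomless.

Theorem 3 returns to two states. For $C^2$ densities, it gives a formula, independent of $p$, for a cutoff above which lower-censorship (possibly uninformative) is optimal. It also identifies the smallest such cutoff for a class that includes the logistic density in AB's figures. Proposition 2 shows that, for $p=1$ and a given $\rho$, log-concavity alone puts no restriction on the optimal pair of posteriors.

The first two theorems rest on the shadow prices of states. Wishful thinking makes the marginal value of a state in a message a short sum of exponentials. We count the zeros of these sums at fixed $\rho$, and compare their growth rates as $\rho$ becomes large.

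**Related literature.** The framework is that of Kamenica and Gentzkow (2011), extended to non-Bayesian receivers by de Clippel and Zhang (2022). The closest work is AB, in its version with a privately informed receiver. Its February 2022 version allows many states, but the main model there has known payoffs.

Kolotilin, Mylovanov and Zapechelnyuk (2022) characterize the optimality of censorship when only the posterior mean matters. Gitmez and Molavi (2023) obtain a two-state reversal from dispersed opinions. Feng, Ho, Tang and Wei (2026) show that censorship remains optimal with many states under logit choice. Our results show that it does not survive wishful thinking in the same way.

We use the duality theorem of Dworczak and Kolotilin (2024). Theorem 2 builds on the ideas of Kolotilin, Corrao and Wolitzky (2025), who give conditions for pairwise, single-peaked and negative assortative disclosure when the receiver's response is one-dimensional. Nested pools also arise in Guo and Shmaya (2019). The case $p=1$ fits the model of Kolotilin, Corrao and Wolitzky. There our two-state bound amounts to checking their twist condition, and our first step toward nesting establishes their single-peakedness property. We add that log-concavity forces all pools to be nested. Deriving uniqueness from a monotone support follows the approach of Beiglböck and Juillet (2016). For $0<p<1$ the response consists of two cutoffs, and we adapt the twist argument to that case.

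Finally, the cutoff in Theorem 3 comes from the Schwarzian derivative. Its use for controlling the shape of composed maps is classical (Singer, 1978).

## 2 Model

### 2.1 Setting

**Actions, states and material payoffs.** The state $\omega$ has a common prior $\mu_0$ on $[0,1]$. Its support $\Omega$ has at least two points, and $\bar\omega=\max\Omega$. The receiver (he) chooses $a\in\{0,1\}$, and the sender (she) earns $a$. The receiver earns
$$u(a,\omega,\gamma,\theta)=a(\omega-\theta)+\gamma\theta(1-\omega).$$
His private type $(\gamma,\theta)\in\{0,1\}\times[0,1]$ has independent components and is independent of the state. The probability of $\gamma=1$ is $p$. The distribution function $F$ of $\theta$ has a strictly positive $C^1$ density $f$ on $[0,1]$. Put
$$\varphi=f'/f,\qquad \tilde\rho=\max\varphi.$$

We write $\langle g,\mu\rangle=\int g\,d\mu$. The smallest and largest points of the support of a belief $\mu$ are $\ell(\mu)$ and $h(\mu)$. The point mass at $x$ is $\delta_x$, and beliefs carry the weak topology.

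**Receiver's beliefs and behavior.** At the Bayesian posterior $\mu$, the receiver chooses an action $a$ and a belief $\eta$ to maximize
$$\langle u(a,\cdot,\gamma,\theta),\eta\rangle-\frac1\rho\,\mathrm{KL}(\eta\,\|\,\mu).$$
Here $\mathrm{KL}$ is the Kullback–Leibler divergence and $\rho>0$ is his wishfulness. Ties go to the sender.

**Information design problem.** A policy is a distribution $\pi\in\Delta(\Delta(\Omega))$ of posteriors with mean $\mu_0$. Let $V(\mu)$ be the probability of action 1 at posterior $\mu$. The sender maximizes $\int V\,d\pi$, and her value is $W(\rho)$.

### 2.2 Discussion of the assumptions

AB's model is the case in which $\Omega=\{0,1\}$ and $f$ is log-concave. We impose log-concavity only where stated.

A Bayesian receiver takes action 1 when the posterior mean is at least $\theta$, whatever $\gamma$ is. For a wishful receiver $\gamma$ matters. If $\gamma=0$, action 0 pays a constant. If $\gamma=1$, action 1 pays $(1-\theta)\omega$ and action 0 pays $\theta(1-\omega)$, so he may hope for either a high or a low state.

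## 3 Optimal persuasion of a wishful receiver

### 3.1 Behavioral implications of wishful thinking

We start from a known equivalence. AB's Appendix A proves it for bounded measurable payoffs on any Polish state space.

**Proposition 1** (Caplin and Leahy, 2019; AB). *The receiver's optimal actions are the maximizers of $\langle e^{\rho u(a,\cdot,\gamma,\theta)},\mu\rangle$.*

Define the following functions of $(\omega,\theta)$:
$$A=e^{\rho(1-\theta)\omega},\qquad B=e^{\rho\theta(1-\omega)},\qquad U=A-B,\qquad N=\omega A+(1-\omega)B.$$
On $[0,1]^2$ we have $A/B=e^{\rho(\omega-\theta)}$, $U_\omega>0$, $U_\theta=-\rho N$ and $N\ge1$. In particular, $U$ has the sign of $\omega-\theta$ and strictly decreases in $\theta$. Proposition 1 therefore gives the next lemma.

**Lemma 1.** *Type $(\gamma,\theta)$ takes action 1 if and only if $\theta\le\vartheta_\gamma(\mu)$. Here*
$$\vartheta_0(\mu)=\rho^{-1}\ln\langle e^{\rho\omega},\mu\rangle,$$
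*and $\vartheta_1(\mu)$ is the unique root of $\langle U(\cdot,\theta),\mu\rangle=0$. Both cutoffs equal $x$ at $\delta_x$. At a non-degenerate belief, both lie strictly between $\ell(\mu)$ and $h(\mu)$.*

### 3.2 Restating the sender's problem

By Lemma 1,
$$V=pF(\vartheta_1)+(1-p)F(\vartheta_0).$$
The marginal value of state $\omega$ in a message with posterior $\mu$ is
$$\psi_\mu(\omega)=V(\mu)+\frac{(1-p)f(\vartheta_0)}{\rho}\bigl(e^{\rho(\omega-\vartheta_0)}-1\bigr)+\frac{p f(\vartheta_1)}{\rho\,\langle N(\cdot,\vartheta_1),\mu\rangle}\,U(\omega,\vartheta_1),\tag{1}$$
where the cutoffs are evaluated at $\mu$.

**Lemma 2** (Prices). *An optimal policy exists. There is a continuous $\lambda:\Omega\to\mathbb R$ with $\langle\lambda,\mu\rangle\ge V(\mu)$ for all $\mu$ and $\langle\lambda,\mu_0\rangle=W(\rho)$. A policy is optimal if and only if it is supported on the compact set*
$$K=\{\mu:\langle\lambda,\mu\rangle=V(\mu)\}.$$
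*Moreover, $\lambda\ge F$. For each $\mu\in K$, we have $\psi_\mu\le\lambda$ on $\Omega$, with equality on $\operatorname{supp}\mu$.*

*Proof.* See Appendix A. ∎

If $p=0$ and $\rho\ge\tilde\rho$, the map $t\mapsto F(\rho^{-1}\ln t)$ is concave. Disclosing nothing is then optimal for every prior, as in AB. From now on we assume $p>0$.

### 3.3 Main result

A censorship policy pools the states on one side of a cutoff and discloses the others, possibly splitting the cutoff state. More generally, call a policy *single-pool* if it has at most one non-degenerate posterior.

For $x\in[0,\bar\omega]$, define
$$\tau(x)=\frac{\bar\omega}{1+\bar\omega-x},\qquad L(x)=pF(\tau(x))+(1-p)F(\bar\omega).$$
The function $L$ is strictly increasing, and $L(\bar\omega)=F(\bar\omega)$. For $x<\bar\omega$ we have $x<\tau(x)<\bar\omega$, so $L(x)>F(x)$. For such $x$, put
$$c(x)=(1-p)f(\bar\omega)+\frac{pf(\tau(x))}{1+\bar\omega-x},\qquad \kappa(x)=\frac{c(x)}{L(\bar\omega)-L(x)}.$$

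**Theorem 1** (Optimal policy at high wishfulness). *Fix $\mu_0$, $f$ and $p\in(0,1]$.*

*(i) For every $\varepsilon>0$, the following holds for all sufficiently large $\rho$. Each posterior in the support of an optimal policy is either concentrated on $(\bar\omega-\varepsilon,\bar\omega]$ or equal to*
$$(1-w)\delta_x+w\nu,$$
*where $x\le\bar\omega-\varepsilon$, the belief $\nu$ is concentrated on $(\bar\omega-\varepsilon,\bar\omega]$, and $0<\rho w\le\kappa(x)+\varepsilon$.*

*(ii) Suppose that $\bar\omega$ is isolated in $\Omega$. For all sufficiently large $\rho$, the optimal policy is unique. Its posteriors are $\delta_{\bar\omega}$ and, for each $x\in\Omega\setminus\{\bar\omega\}$, one belief*
$$(1-w_\rho(x))\,\delta_x+w_\rho(x)\,\delta_{\bar\omega}.$$
*As $\rho\to\infty$, $\rho\,w_\rho(x)\to\kappa(x)$ uniformly in $x$.*

*(iii) As $\rho\to\infty$, $W(\rho)\to\langle L,\mu_0\rangle$. If $\Omega$ has at least three points, there is a $\chi>0$ such that, for all sufficiently large $\rho$, every single-pool policy earns at most $W(\rho)-\chi$.*

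*Proof.* See Appendix B. ∎

The intuition is that a very wishful receiver attends mainly to the extreme states that a message leaves possible. The highest one attracts him to action 1, so the sender spreads the best states over all messages. The lowest one attracts types with $\gamma=1$ to action 0, so she keeps the other states apart. A weight $w$ on the top state contributes roughly $c(x)\rho^{-1}\ln w$ to her payoff and costs $w(L(\bar\omega)-L(x))$. Balancing the two gives $w\approx\kappa(x)/\rho$.

By part (i), optimal policies converge weakly to full disclosure for every $p>0$. Their limit payoff nevertheless exceeds the full-disclosure payoff $\langle F,\mu_0\rangle$.

For example, let $p=1$ and let both the prior and $\theta$ be uniform on $[0,1]$. Every policy earns $1/2$ against a Bayesian receiver. As $\rho\to\infty$, the optimal payoff tends to $\ln2\approx0.693$, while single-pool policies earn at most $5/8$ in the limit.

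The wishfulness required in Theorem 1 depends on the primitives, and the proof does not make it explicit. The next theorem needs no such requirement.

### 3.4 Arbitrary degrees of wishfulness

**Definition 1** (Nested policy). A policy is *nested* if distinct posteriors in its support have distinct values of $\vartheta_1$, and any two with $\vartheta_1(\mu)<\vartheta_1(\mu')$ satisfy
$$\ell(\mu)\le\ell(\mu')\qquad\text{and, unless $\mu$ is degenerate,}\qquad h(\mu')\le h(\mu).$$

Under a nested policy, more persuasive pools lie inside less persuasive ones. No disclosed state lies above the top of a pool.

**Theorem 2** (Optimal pools). *Fix any $\mu_0$, any $\rho>0$ and any $p\in(0,1]$.*

*(i) Every posterior in the support of an optimal policy is supported on at most three states, and on at most two if $p=1$.*

*(ii) If $p=1$ and $f$ is log-concave, every optimal policy is nested. If in addition $\mu_0$ is atomless, the optimal policy is unique.*

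*Proof.* See Appendix C. ∎

With an atomless prior, part (i) implies that censoring a set of positive probability is never optimal, however small $p>0$ and $\rho>0$ are.

### 3.5 Implications for the two-state model

Let $\Omega=\{0,1\}$, and identify a belief with the probability of state 1.

**Definition 2** (Reversal). The *reversal holds* at $(p,\rho)$ if there is a $\hat\mu\in(0,1]$ with the following property. For every prior $\mu_0\in(0,1)$, the unique optimal policy is uninformative if $\mu_0\le\hat\mu$, and is supported on $\{\hat\mu,1\}$ otherwise.

This is the lower-censorship pattern of AB, in which state 0 is never disclosed.

**Corollary 1.** *For each $f$ and $p>0$, the reversal holds for all sufficiently large $\rho$, and*
$$\rho\,\hat\mu\to\frac{(1-p)f(1)+pf(1/2)/2}{p\,(1-F(1/2))}.$$

*Proof.* See Appendix D. ∎

Corollary 1 contains the high-wishfulness part of AB's theorem and does not need log-concavity. It also fills a gap in their argument, which asserts that $V$ eventually becomes concave and then convex. Appendix D gives a strictly log-concave $C^1$ density for which this never happens.

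With one more derivative, the cutoff can be written down. For $f\in C^2$, let
$$\rho^*=\max_{\theta\in[0,1]}\sqrt{\max\{0,\ \varphi(\theta)^2-2\varphi'(\theta)\}}.$$
The expression $\varphi^2-2\varphi'$ is $-2$ times the Schwarzian derivative of $F$.

**Theorem 3** (Explicit cutoffs). *Let $\Omega=\{0,1\}$ and $f\in C^2$.*

*(i) If $\rho>\max\{\tilde\rho,\rho^*\}$, the reversal holds for every $p\in(0,1]$.*

*(ii) If $f$ is log-concave and $f'(1/2)\le0$, the same is true whenever $\rho\ge\max\{\tilde\rho,\rho^*/2\}$.*

*(iii) The reversal fails if $(1+2p)\rho<\varphi(0)$.*

*In cases (i) and (ii), $\hat\mu<1$ if and only if*
$$p\,(3\rho+\varphi(1))>(1-p)\,e^{-2\rho}(\rho-\varphi(1)).\tag{2}$$

*Proof.* See Appendix D. ∎

The bound in (i) is tight for $f\propto e^{M\theta}$ with $M>0$, where $\tilde\rho=\rho^*=\varphi(0)=M$.

For log-concave $f$ we have $\tilde\rho=\varphi(0)$, so (ii) and (iii) give an exact answer. *If $f\in C^2$ is log-concave, $f'(1/2)\le0$ and $\rho^*\le2\tilde\rho$, then the reversal holds for all $p\in(0,1]$ if and only if $\rho\ge\tilde\rho$.* This is the same cutoff at which AB's sender stops informing when $p=0$. Two examples, both truncated to $[0,1]$, are:

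- The normal density with mean $1/2$ and variance $\sigma^2\le3/8$. Its exact cutoff is $1/(2\sigma^2)$.
- The logistic density with center $1/2$ and scale $1/10$, used in AB's figures. Here $\rho^*=10$, and the exact cutoff is $10\tanh(5/2)\approx9.87$.

Some quantitative condition on $f$ is unavoidable.

**Proposition 2.** *Let $\Omega=\{0,1\}$, $p=1$, $\rho>0$ and $0\le x<y\le1$. There is a smooth, positive, strictly log-concave density with an interior mode for which, at every prior in $(x,y)$, the unique optimal policy is supported on $\{x,y\}$.*

*Proof.* See Appendix D. ∎

Taking $0<x<y<1$ shows that neither form of censorship need be optimal. Hence AB's two cutoffs cannot in general be merged into one.

## References

Augias, V. and Barreto, D. M. A. (2020). Persuading a wishful thinker. arXiv:2011.13846. Result numbers refer to the revised version with a privately informed receiver.

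Beiglböck, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 44.

Caplin, A. and Leahy, J. (2019). Wishful thinking. NBER Working Paper 25707.

de Clippel, G. and Zhang, X. (2022). Non-Bayesian persuasion. *Journal of Political Economy*, 130.

Dworczak, P. and Kolotilin, A. (2024). The persuasion duality. *Theoretical Economics*, 19.

Feng, Y., Ho, C.-J., Tang, W. and Wei, T. (2026). Less rational, more transparent: Censorship as (robustly) optimal disclosure. arXiv:2611.29456.

Gitmez, A. A. and Molavi, P. (2023). Informational autocrats, diverse societies. Working paper.

Guo, Y. and Shmaya, E. (2019). The interval structure of optimal disclosure. *Econometrica*, 87.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*, 101.

Kolotilin, A., Corrao, R. and Wolitzky, A. (2025). Persuasion and matching: Optimal productive transport. *Journal of Political Economy*, 133. arXiv:2311.02889.

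Kolotilin, A., Mylovanov, T. and Zapechelnyuk, A. (2022). Censorship as optimal persuasion. *Theoretical Economics*, 17.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

Singer, D. (1978). Stable orbits and bifurcation of maps of the interval. *SIAM Journal on Applied Mathematics*, 35.

# Mathematical Appendix

## A Prices and the size of pools

### A.1 Proof of Lemma 2

We use the following result of Dworczak and Kolotilin (2024, Corollary 2). Suppose that $\Omega$ is a compact metric space, $\mu_0$ has full support, and $V$ is Lipschitz in the Kantorovich–Rubinstein metric. Then an optimal policy exists, and there is a Lipschitz $\lambda$ such that $\langle\lambda,\cdot\rangle\ge V$ and $\langle\lambda,\mu_0\rangle$ is the optimal value.

The map $\vartheta_0$ is Lipschitz. Since $U_\theta\le-\rho$,
$$\rho\,|\vartheta_1(\mu')-\vartheta_1(\mu)|\le|\langle U(\cdot,\vartheta_1(\mu)),\mu'-\mu\rangle|.$$
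As $U_\omega$ is bounded, $\vartheta_1$ is Lipschitz too, and so is $V$. The result therefore applies.

The loss from a policy $\pi$ is $\int(\langle\lambda,\mu\rangle-V(\mu))\,d\pi$. The integrand is continuous and non-negative, so the loss is zero exactly when $\operatorname{supp}\pi\subseteq K$. Taking $\mu=\delta_\omega$ gives $\lambda\ge F$.

By implicit differentiation, the derivative of $V((1-t)\mu+t\delta_\omega)$ at $t=0$ is $\psi_\mu(\omega)-V(\mu)$. If $\mu\in K$, this is at most $\lambda(\omega)-V(\mu)$. Finally, $\langle\psi_\mu,\mu\rangle=V(\mu)=\langle\lambda,\mu\rangle$, so continuity gives $\psi_\mu=\lambda$ on $\operatorname{supp}\mu$. ∎

### A.2 The size of pools

**Lemma 3.** *Every $\mu\in K$ is supported on at most three points, and on at most two if $p=1$.*

*Proof.* Let $\mu\in K$ be non-degenerate. Evaluate $A,B,U,N$ at $\theta=\vartheta_1(\mu)\in(0,1)$. Let
$$g=N-c_1U-c_2-c_3e^{\rho\omega}$$
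be the residual from projecting $N$ in $L^2(\mu)$ onto the span of $U$, $1$ and $e^{\rho\omega}$. If $p=1$, omit the last function and set $c_3=0$.

*The residual vanishes on the support.* For small $|t|$, the measure $\mu_t=(1+tg)\mu$ is a belief with the same support as $\mu$. It has the same $\vartheta_1$ and, if $p<1$, the same $\vartheta_0$. So $V(\mu_t)=V(\mu)$.

The function $\langle\lambda,\mu_t\rangle-V(\mu_t)$ is then affine in $t$, non-negative, and zero at $t=0$. Hence $\mu_t\in K$, and $\psi_{\mu_t}=\lambda=\psi_\mu$ on $\operatorname{supp}\mu$. Since $U$ is not identically zero there, (1) gives $\langle N,\mu_t\rangle=\langle N,\mu\rangle$. Thus $\langle g^2,\mu\rangle=\langle Ng,\mu\rangle=0$, and $g=0$ on $\operatorname{supp}\mu$.

*Counting zeros.* Put $y=\omega-c_1$, so that $N-c_1U=yA-(y-1)B$. Any function of $\omega$ of the form
$$C_1A\,(y-y_1)+C_2B\,(y-y_2),\qquad C_1,C_2>0,\quad y_1<y_2,\tag{3}$$
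has exactly one real zero. Indeed, it is negative for $y\le y_1$ and positive for $y\ge y_2$, and in between its ratio to $B$ is strictly increasing.

If $c_3=0$, then
$$g'=\rho(1-\theta)A\Bigl(y+\frac1{\rho(1-\theta)}\Bigr)+\rho\theta B\Bigl(y-1-\frac1{\rho\theta}\Bigr)$$
has the form (3). By Rolle's theorem, $g$ has at most two zeros.

For any $c_3$,
$$\rho g'-g''=\rho^2\theta(1-\theta)A\,(y-y_1)+\rho^2\theta(1+\theta)B\,(y-y_2),$$
where
$$y_1=\frac{1-2\theta}{\rho\theta(1-\theta)},\qquad y_2=1+\frac{1+2\theta}{\rho\theta(1+\theta)},\qquad y_2-y_1=1+\frac{2}{\rho(1-\theta^2)}>0.$$
So $(e^{-\rho\omega}g')'$ has one zero. Applying Rolle's theorem twice shows that $g$ has at most three. ∎

## B Proof of Theorem 1

### B.1 Preliminaries

For each $\rho$, fix $\lambda$ and $K$ as in Lemma 2. Given a belief $\mu$, write $\theta=\vartheta_1(\mu)$, evaluate $A,B,U,N$ at $\theta$, and set
$$Z=\langle A,\mu\rangle=\langle B,\mu\rangle,\qquad \eta_1=A\mu/Z,\qquad \eta_0=B\mu/Z.$$
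Since $A$ is non-decreasing and $B$ is non-increasing in $\omega$,
$$D:=\langle N,\mu\rangle/Z=1+\langle\omega,\eta_1\rangle-\langle\omega,\eta_0\rangle\in[1,2].$$
Formula (1) becomes
$$\psi_\mu=V(\mu)+\frac{k_0}{\rho}\bigl(e^{\rho(\omega-\vartheta_0)}-1\bigr)+\frac{k_1}{\rho}\,\frac{A-B}{Z},\tag{4}$$
with $k_0=(1-p)f(\vartheta_0)$ and $k_1=pf(\theta)/D$. Both coefficients are bounded, and $k_1$ is bounded away from zero. When $p=1$, all terms involving $\vartheta_0$ are absent.

For every $y\ge0$,
$$\mu([0,y])\,e^{\rho\theta(1-y)}\le Z\le e^{\rho(1-\theta)\bar\omega}.\tag{5}$$

**Lemma 4.** *(a) If $\rho_n\to\infty$ and $\mu_n\to\mu$, then $\limsup\vartheta_1(\mu_n)\le\tau(\ell(\mu))$ and $\limsup V(\mu_n)\le L(\ell(\mu))$.*

*(b) As $\rho\to\infty$, $\lambda\ge L-o(1)$ uniformly on $\Omega$.*

*Proof.* (a) For $y>\ell(\mu)$, we have $\liminf\mu_n([0,y])>0$. By (5), any limit point $\theta$ of the cutoffs satisfies $\theta(1-y)\le(1-\theta)\bar\omega$. Let $y\downarrow\ell(\mu)$. The bound on $V$ follows because $\vartheta_0\le\bar\omega$.

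(b) Fix $r\in(0,\bar\omega)$. Put $y=\bar\omega-r$, $m=\mu_0([y,\bar\omega])>0$ and $\nu=\mu_0(\cdot\mid[y,\bar\omega])$. Since $\lambda\ge0$ and $\langle\lambda,\mu_0\rangle\le1$, we have $\langle\lambda,\nu\rangle\le1/m$.

For $\rho>1$ and a state $x\le y$, consider $\mu=(1-1/\rho)\delta_x+\nu/\rho$. Write $r'=r+\rho^{-1}\ln\rho$. Then $\vartheta_0(\mu)\ge\bar\omega-r'$. Also,
$$\rho^{-1}e^{\rho(1-\theta)y}\le Z\le e^{\rho\theta(1-x)},$$
so $\theta(1+y-x)\ge\bar\omega-r'$, and hence $\theta\ge\tau(x)-r'$. From $\langle\lambda,\mu\rangle\ge V(\mu)$ we obtain
$$\lambda(x)\ge L(x)-r'\max f-\frac1{\rho m}.$$
For a state $x>y$, we have $\lambda(x)\ge F(x)\ge L(x)-r\max f$. Let $\rho\to\infty$ and then $r\to0$. ∎

**Curvature.** Let $y<y'$ be atoms of $\mu$, and write $[g]=g(y')-g(y)$. Dots denote derivatives at $t=0$ along $\mu+t(\delta_{y'}-\delta_y)$. Differentiating the equations that define the cutoffs gives
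$$\dot\vartheta_0=\frac{[e^{\rho(\omega-\vartheta_0)}]}{\rho},\qquad \ddot\vartheta_0=-\rho\dot\vartheta_0^2,\qquad \dot\vartheta_1=\frac{[U]}{\rho ZD}>0,$$
$$\rho ZD\,\ddot\vartheta_1=\dot\vartheta_1^2\langle U_{\theta\theta},\mu\rangle-2\rho\dot\vartheta_1[N].$$
Since $U_{\theta\theta}=\rho^2(\omega^2A-(1-\omega)^2B)$, it follows that
$$\ddot V=(1-p)f(\vartheta_0)\dot\vartheta_0^2\bigl(\varphi(\vartheta_0)-\rho\bigr)+pf(\theta)\dot\vartheta_1^2\bigl(\varphi(\theta)+\rho Q\bigr),\tag{6}$$
where
$$Q=\frac{\langle\omega^2,\eta_1\rangle-\langle(1-\omega)^2,\eta_0\rangle}{D}-2\frac{[N]}{[U]}.$$
If $\eta_1\to\delta_{\bar\omega}$ and $\eta_0\to\delta_x$, the first term of $Q$ tends to $\bar\omega-1+x$.

### B.2 The proof

In Steps 1–4, take any sequence $\rho\to\infty$ and any weakly convergent sequence of beliefs $\mu$ in the corresponding sets $K$. We suppress the index.

**Step 1: the limit is degenerate.** Let $\mu_\infty$ be the limit and put $x=\ell(\mu_\infty)$. Since $V(\mu)=\langle\lambda,\mu\rangle$, Lemma 4 gives
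$$\langle L,\mu_\infty\rangle\le\liminf V(\mu)\le\limsup V(\mu)\le L(x).$$
As $L$ is strictly increasing, $\mu_\infty=\delta_x$ and $V(\mu)\to L(x)$.

The upper bounds on the two cutoffs must then be attained in the limit. So $\theta\to\tau(x)$ and, if $p<1$, $\vartheta_0\to\bar\omega$. By (5),
$$\rho^{-1}\ln Z\to\tau(x)(1-x)=(1-\tau(x))\bar\omega.$$
Hence, uniformly in $\omega\in[0,1]$,
$$\frac AZ=e^{\rho\{(1-\tau(x))(\omega-\bar\omega)+o(1)\}},\qquad \frac BZ=e^{\rho\{\tau(x)(x-\omega)+o(1)\}}.\tag{7}$$
If $p<1$, we also have $e^{\rho(\omega-\vartheta_0)}=e^{\rho(\omega-\bar\omega+o(1))}$.

**Step 2: the support approaches $\{x,\bar\omega\}$.** Fix $r>0$. For $\omega\le x-r$, the term $B/Z$ grows exponentially, while the positive exponential terms in (4) are at most $e^{o(\rho)}$. So eventually $\psi_\mu<0\le\lambda$ at all such states.

For $x+r\le\omega\le\bar\omega-r$, we have $\tau(x)<1$, and the positive exponential terms vanish uniformly. So eventually
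$$\psi_\mu(\omega)\le L(x)+o(1)<L(x+r)-o(1)\le\lambda(\omega).$$
By Lemma 2, neither range meets $\operatorname{supp}\mu$.

If $x=\bar\omega$, the whole support therefore converges to $\bar\omega$. In Steps 3 and 4, suppose that $x<\bar\omega$. Then $\mu=(1-w)\alpha+w\nu$, where $w\to0$ and the supports of the beliefs $\alpha$ and $\nu$ converge to $x$ and $\bar\omega$, respectively.

**Step 3: the weight near the top.** By (7), $\eta_1$ puts vanishing mass on $\operatorname{supp}\alpha$, and $\eta_0$ puts vanishing mass on $\operatorname{supp}\nu$. Thus $w>0$ eventually, $\eta_1\to\delta_{\bar\omega}$, $\eta_0\to\delta_x$ and $D\to1+\bar\omega-x$. If $p<1$, the probability measure $e^{\rho(\omega-\vartheta_0)}\mu$ also puts vanishing mass on $\operatorname{supp}\alpha$.

Integrating $\lambda=\psi_\mu$ against $w\nu$ yields
$$\rho w\,\bigl(\langle\lambda,\nu\rangle-V(\mu)\bigr)=k_0+k_1+o(1)\to c(x).\tag{8}$$
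By Lemma 4(b), the term in parentheses is at least $L(\bar\omega)-L(x)-o(1)$. Therefore $\limsup\rho w\le\kappa(x)$.

**Step 4: there is only one low state.** By Lemma 3, $\alpha$ has finite support. Suppose that along a subsequence it has two atoms $y<y'$. By Cauchy's mean value theorem, at some $\xi\in(y,y')$,
$$\frac{[N]}{[U]}=\frac{N_\omega}{U_\omega}=\frac{A\,(1+\rho(1-\theta)\xi)-B\,(1+\rho\theta(1-\xi))}{\rho\,((1-\theta)A+\theta B)}.$$
Here $A/B=e^{\rho(\xi-\theta)}\to0$, because $x<\tau(x)$. So $[N]/[U]\to-(1-x)$, and $Q\to1+\bar\omega-x>0$.

The mean value theorem and Step 1 also give
$$\dot\vartheta_1\ge(y'-y)\,e^{-o(\rho)},\qquad 0<\dot\vartheta_0\le(y'-y)\,e^{-\rho(\bar\omega-x-o(1))}.$$
The second term of (6) thus dominates, and eventually $\ddot V>0$. This is impossible, because $V-\langle\lambda,\cdot\rangle$ has an interior maximum at $t=0$. Hence $\alpha$ is eventually a point mass.

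**Step 5: part (i).** Suppose that for some $\varepsilon$ there are elements of $K$, with $\rho\to\infty$, of neither stated form. Pass to a weakly convergent subsequence.

If $x=\bar\omega$, Step 2 shows that they eventually have the first form. If $x<\bar\omega$, Steps 2–4 and the continuity of $\kappa$ show that they eventually have the first or second form, according to whether their low state exceeds $\bar\omega-\varepsilon$. This contradiction proves (i) for all of $K$.

**Step 6: part (ii).** The set $\Omega_-=\Omega\setminus\{\bar\omega\}$ is compact, and $\mu_0(\{\bar\omega\})>0$. Apply Step 5 with $\varepsilon<\bar\omega-\max\Omega_-$. For large $\rho$, each element of $K$ other than $\delta_{\bar\omega}$ equals $(1-w)\delta_y+w\delta_{\bar\omega}$, with $y\in\Omega_-$ and $0<w=O(1/\rho)$ uniformly.

These beliefs alone cannot average to $\mu_0$. So every optimal policy puts positive mass on $\delta_{\bar\omega}$, and $\lambda(\bar\omega)=F(\bar\omega)=L(\bar\omega)$. Now (8), applied along convergent subsequences, gives $\rho w-\kappa(y)\to0$ uniformly.

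We next show that $y$ determines $w$. Otherwise there is a sequence $\rho\to\infty$, with $y\to x\in\Omega_-$, along which $K$ contains two beliefs with support $\{y,\bar\omega\}$. On the segment joining them, $V-\langle\lambda,\cdot\rangle$ is non-positive and vanishes at both ends. So $\ddot V\ge0$ at some $\mu=(1-w)\delta_y+w\delta_{\bar\omega}$ on this segment.

This belief converges to $\delta_x$. Its cutoff $\theta$ lies between those of the endpoints, so $\theta\to\tau(x)$. Thus (5) again gives (7), and $\eta_1\to\delta_{\bar\omega}$, $\eta_0\to\delta_x$. Taking $y'=\bar\omega$,
$$\frac{w[U]}Z=(\eta_1-\eta_0)(\{\bar\omega\})-\frac{w}{1-w}(\eta_1-\eta_0)(\{y\})\to1.$$
In the same way, $w[N]/Z\to\bar\omega$. Hence $Q\to-(1+\bar\omega-x)<0$, and (6) gives $\ddot V<0$ eventually. This is a contradiction.

Write $w_\rho(y)$ for the unique weight. Under an optimal policy, Bayes plausibility forces the low state of the non-degenerate posteriors to have the measure $\mu_0(dy)/(1-w_\rho(y))$ on $\Omega_-$. Every $y\in\Omega_-$ occurs in the support, since that support is compact and $\mu_0$ has full support. The remaining mass goes to $\delta_{\bar\omega}$. This determines the policy.

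**Step 7: part (iii).** Lemma 4(b) gives $W(\rho)\ge\langle L,\mu_0\rangle-o(1)$. Lemma 4(a), the inequality $L(\ell(\mu))\le\langle L,\mu\rangle$ and compactness give $V(\mu)\le\langle L,\mu\rangle+o(1)$ uniformly in $\mu$. So $W(\rho)\to\langle L,\mu_0\rangle$.

A single-pool policy writes $\mu_0=\beta\mu+\zeta$, where $\beta$ is the probability of the pool and $\zeta$ is the measure of disclosed states. It earns $\beta V(\mu)+\langle F,\zeta\rangle$. Take any sequence of such policies with $\rho\to\infty$, and pass to a subsequence on which the three objects converge. Use the same letters for their limits. By Lemma 4(a), the upper limit of the payoffs is at most
$$\beta L(\ell(\mu))+\langle F,\zeta\rangle\le\langle L,\mu_0\rangle.\tag{9}$$
Equality requires that $\beta\mu$ be carried by one point and $\zeta$ by $\bar\omega$. This is impossible with three or more states. So no such sequence has payoffs approaching $\langle L,\mu_0\rangle$, which proves (iii). ∎

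In the uniform example of Section 3.3, $L(x)=1/(2-x)$. With $x=\ell(\mu)$, the left side of (9) is at most $\frac12+\frac12(L(x)-x)^2\le\frac58$.

## C Proof of Theorem 2

Part (i) is Lemma 3. For part (ii), let $p=1$ and let $f$ be log-concave. For $\mu,\mu'\in K$ with cutoffs $\theta,\theta'$, formula (1) reads
$$\psi_\mu=F(\theta)+qU(\cdot,\theta),\qquad \psi_{\mu'}=F(\theta')+q'U(\cdot,\theta'),\qquad q,q'>0.$$
Regard $G=\psi_\mu-\psi_{\mu'}$ as a function on $\mathbb R$. By Lemma 2, $G\ge0$ on $\operatorname{supp}\mu$ and $G\le0$ on $\operatorname{supp}\mu'$. Write $\ell,h$ and $\ell',h'$ for the endpoints of the two supports.

**Step 1: if $0<\theta<\theta'$ and $\mu'$ is non-degenerate, then $G<0$ on $(\ell',h')$.** Here $\theta'<1$. The function $G$ is a linear combination of the exponentials $e^{\rho s\omega}$, where $s$ takes the values
$$-\theta'<-\theta<0<1-\theta'<1-\theta.$$
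In this order, the coefficients have signs $+,-,-,-,+$.

By Descartes' rule for exponential sums, the number of real zeros, counted with multiplicity, is at most the number of sign changes (Pólya and Szegő, 1976, Part V, Problem 77). So $G$ has at most two. Now $G\to+\infty$ at both ends of the line, and $G\le0$ at $\ell'$ and $h'$. A point between them with $G\ge0$ would force at least three zeros, counted with multiplicity.

**Step 2: if $\mu$ is non-degenerate, then $\theta'\le h$ for every $\mu'\in K$.** Let $g=\psi_\mu-F$ on $[0,1]$. Then $g(\theta)=0$. Since $\lambda\ge F$, we also have $g(\ell)\ge0$ and $g(h)\ge0$. So there are $\xi_1\in(\ell,\theta)$ and $\xi_2\in(\theta,h)$ with $g'(\xi_1)\le0\le g'(\xi_2)$.

The derivative $\psi_\mu'=q\rho((1-\theta)A+\theta B)$ is a positive combination of two distinct exponentials, so it is strictly log-convex. Hence $\ln(\psi_\mu'/f)$ is strictly convex. It is non-positive at $\xi_1$ and non-negative at $\xi_2$, so it is positive beyond $\xi_2$. It follows that $g>0$ on $(h,1]$.

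If $\theta'>h$, then $G(\theta')=g(\theta')>0$. For $\mu'=\delta_{\theta'}$, this contradicts $G\le0$ on $\operatorname{supp}\mu'$. For non-degenerate $\mu'$, it contradicts Step 1.

**Step 3: nesting.** Suppose first that $\theta=\theta'$. Then $(\mu+\mu')/2$ has cutoff $\theta$ and belongs to $K$, so its support has at most two points. On such a set the equation $\langle U(\cdot,\theta),\cdot\rangle=0$ determines the belief, because $U_\omega>0$. Hence $\mu=\mu'$.

Now let $\theta<\theta'$. If $\mu'$ is degenerate, Definition 1 follows from $\ell\le\theta<\theta'$ and Step 2. If $\theta=0$, then $\mu=\delta_0$ and there is nothing to check.

In the remaining case, Step 1 shows that $\operatorname{supp}\mu$ misses $(\ell',h')$. Since $\ell<\theta'<h'$, we get $\ell\le\ell'$. If $\mu$ is non-degenerate, Step 2 gives $h\ge\theta'>\ell'$, so $h\ge h'$. Thus all of $K$ satisfies Definition 1.

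**Step 4: uniqueness.** Let $\mu_0$ be atomless, and put $\theta^*=\max_K\vartheta_1$. Every $\mu\in K$ has $\ell(\mu)\le\theta^*$. By Step 2, every non-degenerate $\mu\in K$ has $h(\mu)\ge\theta^*$.

Given an optimal $\pi$, define $\tilde\pi(d\mu)=\mu(\{\ell(\mu)\})\,\pi(d\mu)$. By Bayes plausibility, the image of $\tilde\pi$ under $\ell$ is bounded by $\mu_0$, agrees with $\mu_0$ below $\theta^*$, and vanishes above $\theta^*$. It is therefore the restriction of $\mu_0$ to $[0,\theta^*]$.

For $\mu\in K$, Step 3 gives the following inclusions between subsets of $K$:
$$\{\ell<\ell(\mu)\}\subseteq\{\vartheta_1\le\vartheta_1(\mu)\}\subseteq\{\ell\le\ell(\mu)\}.$$
Hence $\tilde\pi\{\vartheta_1\le\vartheta_1(\mu)\}=\mu_0([0,\ell(\mu)])$. The map $\vartheta_1$ is continuous and injective on the compact set $K$, so these values determine $\tilde\pi$. Since $\mu(\{\ell(\mu)\})>0$ on $K$, they determine $\pi$. ∎

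## D Proofs for the two-state model

### D.1 Preliminaries

**Properties of the cutoffs.** Put $k=e^\rho-1$, $z=1-2\mu$ and $s=\sqrt{1+k(1-z^2)}$. Solving the equations in Lemma 1 gives AB's formulas
$$e^{\rho\vartheta_0}=1+k\mu,\qquad e^{\rho\vartheta_1}=\frac{z+s}{1+z},$$
the second extended by continuity to $\mu=1$. Using $s'=2kz/s$, we find
$$\rho\vartheta_0'=\frac k{1+k\mu},\qquad \rho\vartheta_1'=\frac{2k}{s(s+1)}.$$

Define $b_\gamma=(1/(\rho\vartheta_\gamma'))'$ and $d_\gamma=-b_\gamma'/(\rho\vartheta_\gamma')$, so that $\vartheta_\gamma''=-\rho b_\gamma(\vartheta_\gamma')^2$. Then $b_0=1$ and $d_0=0$, while
$$b_1=z\Bigl(2+\frac1s\Bigr),\qquad d_1=\frac{(s+1)(2s+1)}k+\frac{z^2(s+1)}{s^2}>\frac{2s^2}{k}>2(1-z^2).$$
Consequently,
$$b_0^2+2d_0=1,\qquad b_1^2+2d_1>4.\tag{10}$$

**Derivatives of the payoff.** Let $V_\gamma=F\circ\vartheta_\gamma$. With $f$ and $\varphi$ evaluated at $\vartheta_\gamma$,
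$$V_\gamma''=f\,(\vartheta_\gamma')^2(\varphi-\rho b_\gamma).\tag{11}$$
If $f\in C^2$, then also
$$\begin{aligned}\frac{V_\gamma'''}{f\,(\vartheta_\gamma')^3}&=(\varphi-\rho b_\gamma)(\varphi-2\rho b_\gamma)+\varphi'+\rho^2d_\gamma\\&=\tfrac32(\varphi-\rho b_\gamma)^2+\tfrac12\bigl\{\rho^2(b_\gamma^2+2d_\gamma)-(\varphi^2-2\varphi')\bigr\}.\end{aligned}\tag{12}$$
At the endpoints, $V(0)=0$, $V(1)=1$, $V'(0)=f(0)k/\rho$, and
$$\begin{aligned}V''(0)&=f(0)(k/\rho)^2\{\varphi(0)-(1+2p)\rho\},\\ V''(1)&=f(1)(k/\rho)^2\{p(\varphi(1)+3\rho)+(1-p)e^{-2\rho}(\varphi(1)-\rho)\}.\end{aligned}\tag{13}$$

**A criterion for the reversal.** Suppose that $V$ is strictly concave on $[0,\hat\mu]$, where $\hat\mu>0$. Suppose also that either $\hat\mu=1$, or the tangent at $\hat\mu$ passes through $(1,1)$ and lies strictly above $V$ on $(\hat\mu,1)$. Then the concave envelope equals $V$ up to $\hat\mu$ and follows the tangent afterwards. Its supporting line at $\mu_0$ touches $V$ only at $\mu_0$ if $\mu_0<\hat\mu$, and only at $\hat\mu$ and $1$ otherwise. So the reversal holds.

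### D.2 Proof of Corollary 1

Apply Theorem 1(ii) with prior $1/2$, and set $\hat\mu=w_\rho(0)$. Then $\rho\hat\mu\to\kappa(0)$, which is the stated limit.

By Step 6 of that proof, for large $\rho$ an affine majorant of $V$ touches it exactly at $\hat\mu$ and $1$. Eventually $\hat\mu\le1/4$. On $[0,1/4]$ we have $b_0,b_1\ge1$, so (11) gives $V''<0$ there once $\rho>\tilde\rho$. The criterion applies. ∎

For the example announced after the corollary, take $p=1$ and $f\propto\exp(-|\theta-1/2|^{3/2})$. Near $\mu=1/2$, the term $\varphi(\vartheta_1)$ has exact order $|\mu-1/2|^{1/2}$, whereas $b_1=O(|\mu-1/2|)$. By (11), $V''$ changes from positive to negative at $1/2$ for every $\rho$.

### D.3 Proof of Theorem 3

We first show that in cases (i) and (ii) there is an $\iota\in[0,1]$ with $V''<0$ on $[0,\iota)$ and $V''>0$ on $(\iota,1]$.

In case (i), (10) and (12) give $V'''>0$, which suffices.

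In case (ii), they give $V_1'''>0$. Since $\vartheta_1(1/2)=1/2$ and $b_1(1/2)=0$, we have $V_1''(1/2)\le0$. So $V_1''<0$ on $[0,1/2)$. Also $V_0''\le0$, because $\rho\ge\tilde\rho$. Hence $V''<0$ on $[0,1/2)$.

For $\mu\ge1/2$, Jensen's inequality gives $\vartheta_0\ge1/2$, so $\varphi(\vartheta_0)\le0$. Moreover, $\varphi'\ge-(\rho^*)^2/2\ge-2\rho^2$. The first line of (12) then gives $V_0'''\ge0$. So $V'''>0$ on $[1/2,1]$, and $\iota$ exists in this case too.

If $\iota=1$, the criterion applies with $\hat\mu=1$. Suppose that $\iota<1$. This is equivalent to $V''(1)>0$, and hence, by (13), to (2).

In both cases $\varphi\le\rho$, with strict inequality somewhere. Therefore
$$1=\int_0^1f<f(0)\int_0^1e^{\rho\theta}\,d\theta=V'(0).$$
The function $H=V+(1-\mu)V'-1$ thus satisfies $H(0)>0$, $H(1)=0$ and $H'=(1-\mu)V''$. It has a unique zero $\hat\mu$ in $[0,1)$. This zero lies in $(0,\iota)$, and $H<0$ on $(\hat\mu,1)$.

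Since $H(\hat\mu)=0$, the tangent at $\hat\mu$ passes through $(1,1)$. The ratio $(1-V)/(1-\mu)$ has derivative $-H/(1-\mu)^2$, so it strictly increases on $(\hat\mu,1)$. Thus $V$ lies strictly below the tangent there, and the criterion applies.

For (iii), the reversal implies that $V$ coincides with its concave envelope on $[0,\hat\mu]$. Hence $V''(0)\le0$, and (13) gives $(1+2p)\rho\ge\varphi(0)$. ∎

### D.4 Proof of Proposition 2

Let $m$ be the inverse of $\vartheta_1$. It is a smooth distribution function on $[0,1]$ with $m'>0$, and
$$(\ln m')'=\rho\,b_1\circ m.$$
Since $d_1>0$, the right side has a strictly negative derivative on $[0,1]$. It falls from $3\rho$ to $-3\rho$.

Let $P(\mu)$ be $-(\mu-x)^2(\mu-y)^2$ plus the affine function that makes $P(0)=P(1)=0$. Set $F=m+\varepsilon P\circ m$. For small $\varepsilon>0$, the strict inequalities above persist. So $F$ has a smooth, positive, strictly log-concave density with an interior mode.

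The sender's payoff is $V(\mu)=\mu+\varepsilon P(\mu)$. It has an affine majorant that touches it exactly at $x$ and $y$. At any prior in $(x,y)$, the split onto these two points is therefore uniquely optimal. ∎
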